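# Shadow estimation without medians: counting the T gates that tame the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows from Haar random unitaries can simply be averaged, while those from Clifford circuits are heavy tailed and call for median-of-means. We ask how many T gates it takes to make the median unnecessary. For the interpolating circuit family of Helsen and Walter on $n$ qubits we find a sharp threshold. If the failure probability $\delta$ satisfies $\ln n\ll\ln(1/\delta)\ll n$, the empirical mean matches the median-of-means guarantee from $2n+(2+o(1))\sqrt{n\ln(1/\delta)}$ T gates on, and not before. No ensemble of ancilla-free Clifford+T circuits improves the leading term. However, if the small eigenvalues of the observable are discarded first, then $\Theta(\log(1/\delta))$ T gates are necessary and sufficient for this family, independently of $n$. Finally, we determine the tail of the stabilizer fidelity estimator, which passes from log-normal to exponential as T gates are added.

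---

Shadow estimation [1] predicts $M$ expectation values of a quantum state to accuracy $\varepsilon$, with failure probability $\delta$, from $O(\log(M/\delta)/\varepsilon^2)$ randomized measurements. This holds for observables of bounded Hilbert–Schmidt norm and any circuit set that is a 3-design. The logarithm comes from median-of-means, so the estimates are not linear in the data and cannot be read off from one averaged shadow.

Helsen and Walter [2] showed that Haar random unitaries have two advantages over Cliffords: circuits can be reused, and the median can be dropped. They recovered the first advantage with a family $\mathbb U_k$ of Clifford circuits containing $k$ T gates, bounding the penalty for reuse by a multiple of $(3/4)^k$. Chen and Zhu [3] refined this variance analysis. The second advantage was expected in [2] to be hard to obtain in practice, and the tails of $\mathbb U_k$ do not seem to have been determined. We determine them here.

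The mean is known to suffice for suitably bounded estimators [4], or when the number of samples grows with the dimension [5]. Otherwise the available route is to match Haar moments up to order $t\sim\log(1/\delta)$. Following [6, 7], the best bound for $\mathbb U_k$ to form a relative-error $t$-design is $k=O(nt)$ [8]. The bound $O(t^2)$ for additive error [8] does not directly control an estimator with range $2^n$. Liu [9] obtains relative-error designs from structured circuits with $O(n)$ T gates, and shows that such designs need $n-O(1)$. Our results replace $O(nt)$ by a sharp threshold near $2n$ for the plain mean, and by the optimal $O(t)$ for a truncated mean.

## The threshold for the empirical mean

Let $d=2^n$. A circuit from $\mathbb U_k$ is
$$U=C_k\,\mathrm T\,C_{k-1}\cdots \mathrm T\,C_0,$$
where the $C_i$ are independent uniform Cliffords and $\mathrm T=\operatorname{diag}(1,e^{i\pi/4})$ acts on the first qubit. We apply $U$ to the state $\rho$ and measure a bit string $x$. The classical shadow is $(d+1)\psi-I$, with $\psi=U^\dagger|x\rangle\langle x|U$. For a traceless observable $O$, the random variable
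$$\mathbf X=(d+1)\operatorname{Tr}(O\psi)$$
has mean $\operatorname{Tr}(O\rho)$. The same is true for any unitary 2-design.

We write $\hat\rho$ for the average of $N$ independent shadows and $\bar{\mathbf X}=\operatorname{Tr}(O\hat\rho)$. The quantity of interest is the worst-case failure probability
$$F(N,\varepsilon)=\sup_{\rho,O}\ \mathbb P\big(|\bar{\mathbf X}-\operatorname{Tr}(O\rho)|\ge\varepsilon\big),$$
where $O$ is traceless with $\|O\|_{\rm HS}\le1$. For a 3-design, Chebyshev's inequality gives $F\le 3/(N\varepsilon^2)$. Throughout, $0<\varepsilon\le1$, and $c,K$ denote positive absolute constants that may change from line to line. All proofs are in the Supplemental Material.

**The interpolating family.** The failure probability is governed by the binomial weights
$$\theta_k(\nu)=\max_{0\le j\le\nu}2^{-k}\binom kj ,$$
with $\theta_k(\nu)=0$ for $\nu<0$. Set $\nu_+=n+2\log_2(2\varepsilon)$ and $\nu_-=n-2\log_2(4N\varepsilon)$.

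**Theorem 1.** *Consider shadow estimation with $\mathbb U_k$. For every integer $1\le h\le\min\{k,n/2,N\varepsilon^2\}$,*
$$F(N,\varepsilon)\le Ke^{-ch}+\frac{Kh}{N\varepsilon^2}\,\theta_{k-h}(\nu_+).\tag{1}$$
*Conversely, if $N\varepsilon^2\ge8$, then*
$$F(N,\varepsilon)\ge\frac{c}{N\varepsilon^2}\big(\theta_k(\nu_-)-K2^{-n}\big).\tag{2}$$

The mechanism is as follows. With probability about $1/2$, a T gate splits a Pauli component of $O$ into two components of half the weight. A component causes rare, large values of $\mathbf X$ until it has been split about $n$ times.

For $1\le k\le2\nu_-$ we have $\theta_k(\nu_-)=\Theta(k^{-1/2})$. In this range the T gates improve on Chebyshev's inequality by a factor of at most $O(\sqrt k)$, in contrast with their exponential effect on circuit reuse. Beyond $2n$ the behavior changes abruptly. Let $N_k(\varepsilon,\delta)$ be the least $N_0$ such that $F(N,\varepsilon)\le\delta$ for all $N\ge N_0$.

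**Corollary 2.** *Fix $\varepsilon$ and $s$. Let $n\to\infty$ with $L=\ln(1/\delta)$ satisfying $\ln n=o(L)$ and $L=o(n)$. Then*
$$N_k(\varepsilon,\delta)=\begin{cases}\delta^{-1+o(1)}&\text{if }k\le2n,\\ \delta^{-(1-s^2)+o(1)}&\text{if }k=\lceil2n+2s\sqrt{nL}\,\rceil,\ 0<s<1,\\ O(L/\varepsilon^2)&\text{if }k\ge2n+2s\sqrt{nL},\ s>1.\end{cases}$$

Haug, Aolita and Kim [10] studied the saturation of stabilizer entropies at critical T densities, and Shao et al. [11] proved recurrences for integer moments of the Pauli spectrum. Our threshold is not visible in the moments of $\mathbf X$. For a normalized Pauli observable, the fourth moment contains a term $d(3/4)^k$, which stays large until $k\approx2.41n$.

**Other Clifford+T circuits.** A cleverer placement of the T gates cannot lower the leading term.

**Theorem 3.** *Let $N\varepsilon^2\ge8$. Consider shadow estimation with any unitary 2-design consisting of ancilla-free Clifford+T circuits with at most $k\le2n-4\log_2(4N\varepsilon)$ T gates. Then*
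$$F(N,\varepsilon)\ge\frac1{16(k+3)^2N\varepsilon^2}.$$

The proof uses that a T gate adds at most half a bit to the Shannon version of the stabilizer entropy [12].

## Tail bounds with few T gates

The observables behind these lower bounds have many small eigenvalues. They contribute little to expectation values but dominate the tails. Once they are excluded, the number of T gates needed no longer depends on $n$.

**Bounded trace norm.** We obtain a Bernstein inequality like the one proved in [2] for Haar random unitaries.

**Theorem 4.** *Consider shadow estimation with $\mathbb U_k$, any state $\rho$, and a traceless observable $O$. Then*
$$\mathbb P\big(|\bar{\mathbf X}-\operatorname{Tr}(O\rho)|\ge\varepsilon\big)\le K\exp\Big(-c\min\Big\{\frac{N\varepsilon^2}{\|O\|_{\rm HS}^2},\frac{N\varepsilon}{\|O\|_1},\,k,\,n\Big\}\Big).$$

The trace norm enters only the second term, and this lets us treat every observable of bounded Hilbert–Schmidt norm.

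**Corollary 5.** *Let $O_1,\dots,O_M$ be observables with $\|O_i\|_{\rm HS}\le1$. Obtain $O_i'$ from $O_i$ by setting all eigenvalues of modulus at most $\varepsilon/2$ to zero. If $\min\{k,n,N\varepsilon^2\}\ge K\ln(2M/\delta)$, then with probability at least $1-\delta$,*
$$|\operatorname{Tr}(O_i'\hat\rho)-\operatorname{Tr}(O_i\rho)|\le\varepsilon\quad\text{for all }i.$$

Thus the guarantee of [1] is attained by an estimator that is linear in the data, using $O(\log(M/\delta))$ T gates. The proof rests on two estimates for the commutant of the Clifford group. Lemma 11 bounds the overlap of any commutant basis element with $O^{\otimes m}\otimes\rho$. Lemma 12 shows that $O(t)$ magic states reduce the total weight of the $2^{\Theta(t^2)}$ basis elements to $2^{O(t)}t!$.

**Stabilizer fidelities.** Finally, we return to the example used in [2] to show that Clifford shadows are heavy tailed. Define
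$$\Psi_k(\lambda)=k\ln(1+\lambda/k)+(\ln\lambda)^2 .$$

**Theorem 6.** *Consider shadow estimation with $\mathbb U_k$, a stabilizer state $\rho=|S\rangle\langle S|$, and $O=\rho-I/d$. For all $k\ge1$ and all $\lambda$ above an absolute constant,*
$$e^{-K\Psi_k(\lambda)}\le\liminf_{n\to\infty}\mathbb P(\mathbf X\ge\lambda)\le\limsup_{n\to\infty}\mathbb P(\mathbf X\ge\lambda)\le e^{-c\Psi_k(\lambda)}.$$

The tail is exponential up to $\lambda\sim k$, then a power law with exponent of order $k$, and log-normal beyond $\ln\lambda\sim k$.

It follows that the T count in Corollary 5 is optimal for $\mathbb U_k$. Truncation does not change the observable $|S\rangle\langle S|$. Since $\mathbf X\ge-2$, one sample above $5N$ spoils the mean, so for large $n$ the failure probability is at least $e^{-K\Psi_k(5N)}$. At fixed $\varepsilon$ and $N=O(\log(1/\delta))$, this forces $k=\Omega(\log(1/\delta))$.

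Our upper bounds do not reach failure probabilities below $e^{-cn}$. We also do not know whether another circuit family can improve the second-order term in Corollary 2.

---

# Supplemental Material

We first collect facts about Clifford orbits and then prove the results in the order stated. Lemmas 8–12 are proved in the last section and do not rely on the theorems.

## Moments of Clifford orbits

**Notation.** Sums over $P$ or $Q$ run over the $d^2-1$ nonidentity Pauli strings. We write $f_A(P)=\operatorname{Tr}(AP)$ and $\|A\|_{\rm P}=\max_P|f_A(P)|$. Then $\|A\|_{\rm P}\le\|A\|_1$, and $\sum_Pf_A(P)^2=d\|A\|_{\rm HS}^2$ for traceless Hermitian $A$. The letter $S$ denotes a pure stabilizer state, viewed as a density matrix.

Let $\mathbb E_0$ denote expectation when $x$ is uniform and independent of $U$. The true law of $(U,x)$ has density $w=d\operatorname{Tr}(\rho\psi)$ with respect to this one. For $\mathbb U_k$, the law of $\psi$ under $\mathbb E_0$ is Clifford invariant, so it is a mixture of uniform distributions on Clifford orbits. Each orbit is a 3-design. Hence, on each orbit [1],
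$$\mathbb E_0w=1,\qquad\mathbb E_0(w\mathbf X)=\operatorname{Tr}(O\rho),\qquad\mathbb E_0(w\mathbf X^2)\le3\|O\|_{\rm HS}^2.\tag{3}$$

**The commutant.** We use the following results of [13, Theorems 4.3, 4.9, 5.3 and Eq. (4.10)]. Let $\Sigma_{t,t}$ be the set of $t$-dimensional subspaces $T\subseteq\mathbb F_2^t\times\mathbb F_2^t$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. It has $\prod_{l=0}^{t-2}(2^l+1)$ elements. Put
$$r_T=\sum_{(x,y)\in T}|x\rangle\langle y|,\qquad R_T=r_T^{\otimes n}.$$
These operators include the $t!$ permutations and commute with $C^{\otimes t}$ for every Clifford $C$. For $n\ge t-1$ they form a basis of the commutant. Moreover $\operatorname{Tr}(R_TS^{\otimes t})=1$, and for uniformly random $S$,
$$\mathbb E\,S^{\otimes t}=\frac1{Z_t}\sum_TR_T,\qquad Z_t=d\prod_{l=0}^{t-2}(d+2^l).\tag{4}$$

**Magic orbits.** Let $\tau=\mathrm T|+\rangle\langle+|\mathrm T^\dagger$ and $\tau_h=\tau^{\otimes h}\otimes|0\rangle\langle0|^{\otimes(n-h)}$. Define
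$$\gamma_T=\operatorname{Tr}(r_T\tau^{\otimes t})=2^{-t}\sum_{(x,y)\in T}(-1)^{(|x|-|y|)/4},\qquad\Gamma_t(h)=\sum_{T\in\Sigma_{t,t}}\gamma_T^h.$$
We have $0\le\gamma_T\le1$, since $\tau$ is Clifford equivalent to a state with nonnegative entries. Permutations have $\gamma_T=1$. Therefore
$$t!\le\Gamma_t(h)\le2^{t(t-1)/2}.\tag{5}$$

If $\psi$ is uniform on the orbit of $\tau_h$ and $t\le n-1$, then
$$\mathbb E\,\psi^{\otimes t}=\sum_T\beta_TR_T\quad\text{with}\quad\sum_T|\beta_T|\le2d^{-t}\,\Gamma_t(h).\tag{6}$$
Indeed, the Gram matrix of the $R_T$ maps $(\beta_T)$ to $(\gamma_T^h)$. It is symmetric and entrywise nonnegative, with diagonal entries $d^t$. By (4), its row sums are $Z_t\le e^{1/4}d^t<\frac32d^t$. A geometric series bounds the $\ell^1$ operator norm of its inverse by $2d^{-t}$.

**Reduction to one orbit.** For a circuit from $\mathbb U_h$ with $h\le n$, let $G$ be the event that $\psi$ lies in the orbit of $\tau_h$. Then
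$$\mathbb P(G^c)\le2^{h-n}.\tag{7}$$
This is the disentangling argument of [14], which we recall. By (3) we may take $x$ uniform. Up to a Clifford, each T gate in $U^\dagger$ acts as $e^{i\pi P/8}$, with $P$ a uniform signed nonidentity Pauli.

Suppose the current state is $\tau_j$. Except with probability at most $2^{j-n}$, we have $P=\sigma\otimes P'$, where $\sigma\in\{X,Y\}$ acts on a qubit in state $|0\rangle$. The controlled-$P'$ gate with this qubit as control is Clifford, fixes $\tau_j$, and conjugates $\sigma\otimes I$ to $P$. Since $e^{i\pi\sigma/8}|0\rangle$ is Clifford equivalent to $\tau$, the new state lies in the orbit of $\tau_{j+1}$. Summing over $j<h$ gives (7).

Both of our upper bounds for the mean follow from the next statement.

**Proposition 7.** *Let $h\le n/2$ and $b\ge1$. Let $(A,\sigma)$ be a random pair of a traceless observable and a state, with $\|A\|_{\rm HS}\le1$ and $\|A\|_{\rm P}\le b$. Let $Y$ be the single-shot estimator for $(A,\sigma)$ using an independent circuit from $\mathbb U_h$. For every $\eta>0$, the mean of $N$ independent copies satisfies*
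$$\mathbb P(|\bar Y-\mathbb EY|\ge\eta)\le K\exp\big(-c\min\{h,N\eta^2,N\eta/b\}\big).$$

*Proof.* We may assume that the minimum exceeds a large constant. By (3) and (7), $\mathbb E(Y^21_{G^c})\le3\cdot2^{-h}$. So the empirical mean of $Y1_{G^c}$ deviates from its expectation by $\eta/2$ with probability at most $12\cdot2^{-h}$.

For $2\le m\le h/120-1$, equation (6) with $t=m+1$ and Lemmas 11 and 12 give
$$|\mathbb E(Y^m1_G)|\le d(d+1)^m\cdot2d^{-m-1}\,\Gamma_{m+1}(h)\,b^{m-2}\le K^mm!\,b^{m-2}.$$
By (3), $|\mathbb E(Y1_G)|\le1$. The binomial theorem then shows that $Z=Y1_G-\mathbb E(Y1_G)$ satisfies $|\mathbb EZ^m|\le K_0^mm!\,b^{m-2}$ in the same range, with $K_0$ absolute.

For even $m$ in this range, $\mathbb E(N\bar Z)^m/m!$ is the coefficient of $z^m$ in $\big(1+\sum_{j=2}^mz^j\,\mathbb EZ^j/j!\big)^N$. Hence, for $0<z\le1/(2K_0b)$,
$$\mathbb E(N\bar Z)^m\le m^mz^{-m}\exp(2NK_0^2z^2).$$
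Let $m$ be the largest even integer below $c\min\{h,N\eta^2,N\eta/b\}$, and take $z=2e^2m/(N\eta)$. For small enough $c$ these choices are allowed, and
$$\mathbb P(|\bar Z|\ge\eta/2)\le\exp\Big(-2m+\frac{8e^4K_0^2m^2}{N\eta^2}\Big)\le e^{-m}.\qquad\square$$

## The threshold for the empirical mean

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$.

**Proof of Theorem 1, upper bound.** Write $U=U_2U_1$, with independent $U_1$ from $\mathbb U_{k-h}$ and $U_2$ from $\mathbb U_h$. Then $\mathbf X$ is the estimator for $A=U_1OU_1^\dagger$ and $\sigma=U_1\rho U_1^\dagger$ with circuit $U_2$. Split the Pauli expansion as $A=A_1+A_2+A_3$, according to whether $\varepsilon|f_A(P)|$ lies in $[0,1]$, $(1,2^h]$ or $(2^h,\infty)$. Correspondingly, $\mathbf X=\mathbf X_1+\mathbf X_2+\mathbf X_3$. It suffices to bound $p_i=\mathbb P(|\bar{\mathbf X}_i-\mathbb E\mathbf X_i|\ge\varepsilon/3)$ for each $i$.

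*Small coefficients.* Proposition 7 with $b=1/\varepsilon$ gives $p_1\le Ke^{-ch}$.

*Intermediate coefficients.* Let
$$\phi(y)=y^2\big(\chi(\varepsilon y)-\chi(2^{-h-1}\varepsilon y)\big).$$
Then $0\le\phi(y)\le y^2$, with equality on the right when $1\le\varepsilon|y|\le2^h$. It vanishes unless $\frac12<\varepsilon|y|<2^{h+1}$. Since $y^2\chi(y)$ has bounded fourth derivative and $\varepsilon\le1$, rescaling gives $\|\phi^{(4)}\|_\infty\le K$. By Lemma 8, with $B\sim\operatorname{Bin}(k-h,\frac12)$,
$$\mathbb E\|A_2\|_{\rm HS}^2\le\frac1d\sum_Pf_O(P)^2\;\mathbb P\Big(\tfrac12<2^{-B/2}\varepsilon|f_O(P)|<2^{h+1}\Big)+\frac Kd .$$
For each $P$ the event allows at most $2h+4$ values of $B$. All of them are at most $\nu_+$, because $f_O(P)^2\le d$. So (3) and Chebyshev's inequality give
$$p_2\le\frac{27}{N\varepsilon^2}\Big((2h+4)\,\theta_{k-h}(\nu_+)+\frac Kd\Big).$$

*Large coefficients.* Here $\psi=U_2^\dagger|x\rangle\langle x|U_2$ and $w=d\operatorname{Tr}(\sigma\psi)$. A T gate increases $\sum_Q|f_\psi(Q)|$ by a factor of at most $\sqrt2$, so this sum is at most $2^{h/2}(d-1)$. Conjugating $\psi$ by a random Pauli preserves $|f_\psi(P)|$ and averages $w$ to $1$. By Clifford invariance,
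$$\mathbb E_0\big(w|f_\psi(P)|\big)=\mathbb E_0|f_\psi(P)|\le\frac{2^{h/2}}{d+1}.$$
Therefore
$$\mathbb E|\mathbf X_3|\le\frac{2^{h/2}}d\,\mathbb E\sum_P|f_{A_3}(P)|\le2^{h/2}\cdot\frac{\varepsilon}{2^h}\,\|O\|_{\rm HS}^2.$$
Markov's inequality gives $p_3\le6\cdot2^{-h/2}$. Adding the three bounds proves (1). $\square$

**Proof of Theorem 1, lower bound.** Put $u=N\varepsilon$ and $\rho=I/d$. We may assume $\nu_-\ge0$. Choose $j$ attaining $\theta_k(\nu_-)$, and let
$$r=\lfloor2^{-j}d/(16u^2)\rfloor\ge1,\qquad O=(dr)^{-1/2}\sum_{l=1}^rP_l,$$
with distinct nonidentity Paulis $P_l$. Then $\|O\|_{\rm HS}=1$ and $\operatorname{Tr}(O\rho)=0$.

Write the $i$-th circuit as $C^{(i)}V_i$, where $C^{(i)}$ is its last Clifford. Then $S_i=C^{(i)\dagger}|x_i\rangle\langle x_i|C^{(i)}$ is a uniform stabilizer state, independent of $A_i=V_iOV_i^\dagger$. We have
$$N\bar{\mathbf X}=\sum_{i,Q}Y_{i,Q},\qquad Y_{i,Q}=(1+1/d)\,f_{A_i}(Q)f_{S_i}(Q).$$
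Let $E_{i,Q}$ be the event that $|f_{A_i}(Q)|\ge2u$ and $f_{S_i}(Q)\ne0$.

Conditionally on $E_{i,Q}$ and on all the $V$'s, the stabilizer states remain independent and Pauli invariant. Distinct terms are therefore orthogonal. A given Pauli stabilizes a uniform $S$ up to sign with probability $1/(d+1)$. Given that a different Pauli does, the probability is at most $2/(d+2)$. So the conditional second moments of the other terms sum to at most
$$N(1+1/d)^2\frac{2d}{d+2}\le3N\le\frac{2u^2}5.$$
Lemma 9 gives
$$F\ge\frac N{2(d+1)}\,\mathbb E\,\#\{Q:|f_{A_1}(Q)|\ge2u\}.$$

Now apply Lemma 8 with $\phi(y)=\chi(y/4u)$, noting that the last Clifford does not affect the count. Since $2^{-j/2}\sqrt{d/r}\ge4u$, the term $B=j$ alone gives
$$\frac1d\,\mathbb E\,\#\{Q:|f_{A_1}(Q)|\ge2u\}\ge\frac{2^jr}d\,\theta_k(\nu_-)-\frac K{u^4d}\ge\frac{\theta_k(\nu_-)}{32u^2}-\frac K{u^4d}.$$
As $u\ge1$, this proves (2). $\square$

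**Proof of Corollary 2.** Suppose $k'=2n+2s\sqrt{nL}+O(L)$ with $s\ge0$, and $\nu=n+O(L)$. Stirling's formula gives
$$\ln\theta_{k'}(\nu)=-s^2L+o(L)+O(\ln n),\quad\text{that is,}\quad\theta_{k'}(\nu)=\delta^{s^2+o(1)}.\tag{8}$$
For every $k'\le2n$ we also have $\theta_{k'}(\nu)=\delta^{o(1)}$. This follows from (8) if $k'>2\nu$, and from $\theta_{k'}(\nu)\ge1/(k'+1)$ otherwise.

For the lower bounds, set $s=0$ in the first case and take $N=\lceil\delta^{-a}\rceil$ with fixed $0<a<1-s^2$. Then $\nu_-=n-O(L)$, and (2) gives $F\ge\delta^{a+s^2+o(1)}>\delta$.

The upper bound in the first case is Chebyshev's inequality. In the other cases, choose $h=\Theta(L)$ so that the first term of (1) is at most $\delta/2$. Then $F\le\delta$ whenever
$$N\varepsilon^2\ge h\max\{1,\,2K\theta_{k-h}(\nu_+)/\delta\}.$$
The second case follows from (8). In the third case, Hoeffding's inequality gives $\theta_{k-h}(\nu_+)\le\delta^{s^2+o(1)}=o(\delta)$, uniformly in $k$. $\square$

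**Proof of Theorem 3.** Again put $u=N\varepsilon$ and $\rho=I/d$.

*Step 1: many Pauli coefficients are large.* For a pure state $\psi$, the numbers $\Xi(P)=\operatorname{Tr}(P\psi)^2/d$ form a probability distribution on all $d^2$ Paulis. Its entropy is $n$ bits for a stabilizer state and is unchanged by Cliffords.

A T gate only redistributes mass within pairs of Paulis that anticommute with $Z_1$. These pairs have total mass $(1-\operatorname{Tr}(\psi Z_1\psi Z_1))/2\le\frac12$, so the entropy grows by at most $\frac12$. Thus $J=-\log_2\operatorname{Tr}(P\psi)^2\ge0$ has mean at most $k/2$ when $\psi$ is the measured state and $P\sim\Xi$.

Let $\kappa=\lceil k/2\rceil+1$. By assumption $\kappa\le n-2\log_2(2u)$. Markov's inequality gives $\mathbb P(J\le\kappa)\ge1/\kappa$, of which the identity accounts for $1/d\le1/(2\kappa)$. So for some $j\in\{1,\dots,\kappa\}$, the nonidentity Paulis with $j-1\le J\le j$ have expected mass at least $1/(2\kappa^2)$. Each has mass at most $2^{1-j}/d$. For a uniform nonidentity $P$, it follows that
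$$q:=\mathbb P\big(f_\psi(P)^2\ge2^{-j}\big)\ge\frac{2^j}{4\kappa^2d}.$$

*Step 2: a random observable.* Let $r=\lfloor2^{-j}d/(4u^2)\rfloor\ge1$ and $O=(dr)^{-1/2}\sum_{l=1}^r\sigma_lP_l$. Here the $P_l$ are uniformly random distinct nonidentity Paulis, and the $\sigma_l$ are independent uniform signs. Then
$$N\bar{\mathbf X}=\sum_{i,l}Y_{i,l},\qquad Y_{i,l}=(d+1)(dr)^{-1/2}\sigma_lf_{\psi_i}(P_l).$$
On the event $E_{i,l}=\{f_{\psi_i}(P_l)^2\ge2^{-j}\}$ we have $|Y_{i,l}|\ge2u$.

Condition on $E_{i,l}$. Terms with different Pauli indices are orthogonal because of the signs. Terms with different sample indices are orthogonal because $\mathbb E\psi_{i'}=I/d$ for $i'\ne i$. The mean of $f_{\psi_{i'}}(P_{l'})^2$ is $1/(d+1)$ if $i'\ne i$. It is at most $(d-1)/(d^2-2)$ if $i'=i$ and $l'\ne l$. So each other term has second moment at most $3/r$, and Lemma 9 applies. The failure probability, averaged over $O$, is at least
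$$\frac{Nrq}2\ge\frac N{64\kappa^2u^2}\ge\frac1{16(k+3)^2N\varepsilon^2}.$$
Some fixed $O$ does at least as badly. $\square$

## Tail bounds with few T gates

**Proof of Theorem 4.** Let $h=\min\{k,\lfloor n/2\rfloor\}$ and write $U=U_2U_1$ as before. Apply Proposition 7 to $A=U_1OU_1^\dagger/\|O\|_{\rm HS}$, with $b=\|O\|_1/\|O\|_{\rm HS}$ and $\eta=\varepsilon/\|O\|_{\rm HS}$. $\square$

**Proof of Corollary 5.** Truncation changes $\operatorname{Tr}(O_i\rho)$ by at most $\varepsilon/2$, and $\|O_i'\|_1\le2/\varepsilon$. The traceless part of $O_i'$ therefore has trace norm at most $4/\varepsilon$ and Hilbert–Schmidt norm at most $1$. It has the same estimation error as $O_i'$, since $\operatorname{Tr}\hat\rho=1$. Apply Theorem 4 with accuracy $\varepsilon/2$ and take a union bound. $\square$

**Proof of Theorem 6.** Here $\mathbf X=(1+1/d)(w-1)$. By (7) we may condition on $G$, with $h=k$. Under $\mathbb E_0$, the variable $w$ is then distributed as $d\operatorname{Tr}(\tau_kS')$ for a uniform stabilizer state $S'$. By (4), $\mathbb E_0w^m\le\Gamma_m(k)$.

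*Upper bound.* For every $m\ge1$,
$$\mathbb P(\mathbf X\ge\lambda)\le\mathbb E_0(w1_{w\ge\lambda/2})\le(2/\lambda)^{m-1}\Gamma_m(k).$$
With $m=\lfloor\log_2\lambda\rfloor$, equation (5) bounds this by $e^{-c(\ln\lambda)^2}$. This suffices for $k<120$. For $k\ge120$, take also $m=\lfloor\min\{k,\lambda\}/120\rfloor$. Lemma 12 gives the bound
$$\lambda(16m/\lambda)^m\le\lambda\,e^{-ck\ln(1+\lambda/k)}.$$
The geometric mean of the two bounds is at most $e^{-c\Psi_k(\lambda)}$ for large $\lambda$.

*Lower bound.* It suffices to bound $\mathbb P_0(w\ge\lambda+1)$ from below. Project the last $n-k$ qubits of $S'$ onto $|0\rangle$. The result is a multiple of a $k$-qubit stabilizer state $S''$. By invariance under $k$-qubit Cliffords, $S''$ is uniform and independent of the multiple. Hence $w$ is distributed as a product $VW$ of independent variables,
$$V=\sum_{Z\in\mathcal Z}\operatorname{Tr}(ZS'),\qquad W=2^k\operatorname{Tr}(\tau^{\otimes k}S''),$$
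where $\mathcal Z$ is the group of $Z$-strings on the last $n-k$ qubits.

To bound $V$, let $H$ be the intersection of $\mathcal Z$ with the unsigned stabilizer group of $S'$. Let $n_j$ be the number of $j$-dimensional subspaces of $H$. As $n\to\infty$,
$$\mathbb En_j=\binom{n-k}j_2\ \prod_{i=0}^{j-1}\frac1{2^{n-i}+1}\ \longrightarrow\ a_j=\frac{2^{-jk}}{\prod_{i=1}^j(2^i-1)}.$$
We have $1_{\dim H=j}\ge n_j-(2^{j+1}-1)n_{j+1}$, and the mean of the right side tends to $(1-2^{-k})a_j$. Given $\dim H=j$, all signs on $H$ are positive with probability $2^{-j}$, and then $V=2^j$. Thus
$$\liminf_{n\to\infty}\mathbb P(V=2^j)\ge e^{-K(1+jk+j^2)}.\tag{9}$$

Next, there is an absolute constant $0<c_0\le1$ such that
$$\mathbb P(W\ge c_0v)\ge e^{-Kv}\qquad\text{for }1\le v\le k.\tag{10}$$
For $v<240$ this follows from $\mathbb EW=1$, $\mathbb EW^2\le2$ and the Paley–Zygmund inequality. Otherwise let $m=\lfloor v/240\rfloor$. Equations (4) and (5) and Lemma 12 give
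$$\mathbb EW^m\ge m!/2,\qquad\mathbb EW^{2m}\le2\cdot256^m(m!)^2.$$
Paley–Zygmund yields $\mathbb P(W^m\ge m!/4)\ge256^{-m}/32$, which implies (10).

If $\lambda+1\le c_0k$, use (9) and (10) with $j=0$ and $v=(\lambda+1)/c_0$. Otherwise use $v=k$ and
$$j=\Big\lceil\log_2\frac{\lambda+1}{c_0k}\Big\rceil\le K\ln(1+\lambda/k).$$
In both cases $2^jc_0v\ge\lambda+1$ and $1+v+jk+j^2\le K\Psi_k(\lambda)$. $\square$

## Technical lemmas

The first lemma shows that Pauli coefficients follow a binomial splitting law, up to an error that does not accumulate with $k$.

**Lemma 8.** *Let $\phi$ be an even $C^4$ function with $\phi(0)=0$ and $|\phi^{(4)}|\le\mu$. Let $O$ be a traceless observable with $\|O\|_{\rm HS}\le1$. For $U$ from $\mathbb U_k$ and $B\sim\operatorname{Bin}(k,\frac12)$,*
$$\Big|\frac1d\sum_P\mathbb E\,\phi\big(f_{UOU^\dagger}(P)\big)-\frac1d\sum_P\mathbb E\,2^B\phi\big(2^{-B/2}f_O(P)\big)\Big|\le\frac\mu{2d}.$$

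*Proof.* Put $\Phi_\phi(O)=d^{-1}\sum_Q\phi(f_O(Q))$, which is Clifford invariant. One step of the circuit conjugates $O$ by $e^{\pm i\pi P/8}$, for a uniform nonidentity $P$. The Paulis anticommuting with $P$ form pairs $\{Q,Q'\}$ with $QQ'\propto P$. Up to signs and order, their coefficients $a,b$ become $(a\pm b)/\sqrt2$. All other coefficients are unchanged.

The function
$$D(a,b)=\phi\Big(\frac{a+b}{\sqrt2}\Big)+\phi\Big(\frac{a-b}{\sqrt2}\Big)-2\phi\Big(\frac a{\sqrt2}\Big)-2\phi\Big(\frac b{\sqrt2}\Big)$$
is even in each variable and vanishes on both axes. Also $|\partial_a^2\partial_b^2D|\le\mu/2$, so Taylor's theorem gives $|D(a,b)|\le\mu a^2b^2/8$. Similarly, $g(a)=2\phi(a/\sqrt2)-\phi(a)$ satisfies $|g(a)|\le\mu a^4/16$.

A pair changes $d\,\Phi_\phi$ by $g(a)+g(b)+D(a,b)$. Each $Q$ anticommutes with $P$ with probability $\frac12+\frac1{2(d^2-1)}$, and each pair occurs with probability at most $1/(d^2-1)$. Define $\mathcal L\phi=\phi+g/2$. Using $\sum_Qf_O(Q)^2\le d$, the new observable $O'$ satisfies
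$$|\mathbb E\Phi_\phi(O')-\Phi_{\mathcal L\phi}(O)|\le\frac{\mu d}{d^2-1}\Big(\frac1{32}+\frac1{16}\Big)\le\frac\mu{8d}.$$
Since $\mathcal L\phi(y)=\frac12\phi(y)+\phi(y/\sqrt2)$, its fourth derivative is bounded by $\frac34\mu$. The errors of the $k$ steps therefore sum to at most $\mu/(2d)$. Finally, $\mathcal L^k\phi(y)=\mathbb E\,2^B\phi(2^{-B/2}y)$. $\square$

**Lemma 9.** *Let $Y=\sum_aY_a$ be a finite sum of real random variables, and let $E_a$ be events on which $|Y_a|\ge2u>0$. Suppose that, conditionally on each $E_a$, the $Y_b$ with $b\ne a$ are pairwise orthogonal and their second moments sum to at most $2u^2/5$. Then $\mathbb P(|Y|\ge u)\ge\frac12\sum_a\mathbb P(E_a)$.*

*Proof.* Let $E_a'\subseteq E_a$ be the event that, in addition, $|Y-Y_a|\le u$ and $|Y_b|<2u$ for all $b\ne a$. By Markov's inequality, $\mathbb P(E_a'\mid E_a)\ge1-\frac25-\frac1{10}=\frac12$. The events $E_a'$ are disjoint, and each implies $|Y|\ge u$. $\square$

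The next lemma bounds moments over random stabilizer states with unspecified constants. The tensor power trick will then remove those constants.

**Lemma 10.** *For each real $p\ge2$ there is a constant $K_p$, independent of $n$, with the following property. If $A$ is Hermitian, $|\operatorname{Tr}A|\le1$, $\|A\|_{\rm HS}\le1$ and $\|A\|_{\rm P}\le b$ with $b\ge1$, then*
$$\mathbb E\,|d\operatorname{Tr}(AS)|^p\le K_p\,b^{p-2}.$$

*Proof.* The case $p=2$ follows from the 2-design property. By Hölder's inequality it remains to treat even integers $p\ge4$.

A uniform stabilizer state is $S=C(|0\rangle\langle0|\otimes S')C^\dagger$, with $C$ a uniform Clifford and $S'$ uniform on $n-1$ qubits. Set $A'=2\langle0|C^\dagger AC|0\rangle$, so that $d\operatorname{Tr}(AS)=\frac d2\operatorname{Tr}(A'S')$. After $n$ such steps, $A$ has become the scalar $d\operatorname{Tr}(AS)$.

Write $f=f_A$, and define
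$$s_j=\frac1d\sum_P|f(P)|^j,\qquad\Phi=s_2^{p/2}+s_p.$$
Hölder's inequality gives $s_j\le\Phi^{j/p}$ for $2\le j\le p$. With primes denoting the quantities for $A'$, we claim that
$$\mathbb E\Phi'\le(1+K_p/d)\,\Phi.\tag{11}$$
To prove this we may assume $d\ge4$, as otherwise $\Phi'=0$. We may also assume that $A$ is traceless, since multiples of $I$ affect neither side.

For each of the $d^2/4-1$ nonidentity $Q$, we have $f_{A'}(Q)=\pm f(P)\pm f(P')$. The signs are independent and uniform, and $(P,P')$ is uniform among the $(d^2-1)(d^2-4)/2$ ordered pairs of distinct commuting nonidentity Paulis. Expanding the $p$-th power gives
$$\mathbb Es_p'\le s_p+\frac d{d^2-1}\sum_{j=2,4,\dots,p-2}\binom pjs_js_{p-j}\le s_p+\frac{K_p\Phi}d.$$

With $P=CZ_1C^\dagger$, we also have
$$s_2'\le\operatorname{Tr}(A'^2)=s_2+\xi,\qquad\xi=2\operatorname{Tr}(PA^2)+\operatorname{Tr}(PAPA).$$
Here $|\xi|\le3s_2$ and $\mathbb E\xi=-s_2/(d^2-1)\le0$. Note that $\operatorname{Tr}(PAPA)=d^{-1}\sum_Q\pm f(Q)^2$, where the sign records whether $P$ and $Q$ commute. Parseval's identity, applied to both terms of $\xi$, gives
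$$\mathbb E\xi^2\le\frac d{d^2-1}(4s_2^2+s_4)\le\frac{10\,\Phi^{4/p}}d.$$
Expanding the power, $\mathbb E(s_2+\xi)^{p/2}\le s_2^{p/2}+K_p\Phi/d$. This proves (11).

Initially $\Phi\le2b^{p-2}$. The dimension halves at each step, so (11) gives $\mathbb E\Phi\le K_pb^{p-2}$ at every stage. Finally, $\operatorname{Tr}A'=\operatorname{Tr}A\pm f(P)$ for a uniform nonidentity $P$. At dimension $d'$ this increment has $L^p$ norm at most $(K_pb^{p-2}/d')^{1/p}$. Summing over $d'=2,4,\dots,d$ with Minkowski's inequality finishes the proof. $\square$

**Lemma 11.** *Let $O$ be a traceless observable with $\|O\|_{\rm HS}\le1$ and $\|O\|_{\rm P}\le b$, where $b\ge1$. For every state $\rho$, every $m\ge2$ and every $T\in\Sigma_{m+1,m+1}$,*
$$\big|\operatorname{Tr}\big(R_T(O^{\otimes m}\otimes\rho)\big)\big|\le b^{m-2}.$$

*Proof.* In dimension $D=d^{2\ell}$, let $A=(O\otimes\bar O)^{\otimes\ell}$ and $\sigma=(\rho\otimes\bar\rho)^{\otimes\ell}$, where the bar denotes complex conjugation. Lemma 10 applies to $A$ with parameter $b^{2\ell}$, and to $\sigma$ with parameter $1$. Since $R_T$ is real and factorizes over qubits, (4) gives
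$$\frac{D^{m+1}}{Z_{m+1}}\sum_T\big|\operatorname{Tr}\big(R_T(O^{\otimes m}\otimes\rho)\big)\big|^{2\ell}=\mathbb E\Big[D\operatorname{Tr}(\sigma S)\,\big(D\operatorname{Tr}(AS)\big)^m\Big],$$
with $Z_{m+1}$ and $S$ taken in dimension $D$.

For $1<q\le2$, apply Hölder's inequality with exponents $q/(q-1)$ and $q$. By Lemma 10 the right side is at most $K_{m,q}\,b^{2\ell(m-2/q)}$, with $K_{m,q}$ independent of $\ell$. On the left, all terms are nonnegative and the prefactor tends to $1$. Take $2\ell$-th roots, let $\ell\to\infty$, and then let $q\to1$. $\square$

The last lemma is an instance of the principle that a biased polynomial has low rank [15]. Liu [9] and Magni and Turkeshi [8] also organize commutant sums by a notion of distance between basis elements.

**Lemma 12.** *If $h\ge120t$, then $\Gamma_t(h)\le2\cdot8^t\,t!$.*

*Proof.* We attach an integer $s$ to each $T$, show that $\gamma_T$ is exponentially small in $s$, and count the $T$ with a given $s$.

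The weight condition makes $T$ a self-dual code. After permuting its $2t$ coordinates, we can write $T=\{(a,e):a\in\mathbb F_2^t,\ e=aM\}$ with $MM^{\mathsf T}$ the identity. Regard the coordinates $a_i$ and $e_j$ as linear forms on $T$. Each of the two families is a basis of the dual space $T^*$.

Call a pair of index sets $(I,J)$ *free* if $M_{IJ}$ is square and invertible and the forms $(a_i)_{i\in I}$, $(e_j)_{j\in J}$ are jointly linearly independent. Fix a free pair of maximal size $s=|I|\ge0$.

*Step 1: $\gamma_T^2\le(7/8)^s$.* In the original coordinates, let $g(x,y)=(|x|-|y|)/4 \bmod 2$, so that $\gamma_T=\mathbb E_{z\in T}(-1)^{g(z)}$. The third difference of a bit, viewed as an integer, is $\pm4$ if all three directions flip it, and $0$ otherwise. Hence the third derivative of $g$ in directions $u,v,v'\in T$ is
$$\mathcal B_u(v,v')=\sum_{i=1}^{2t}u_iv_iv_i' \bmod 2.$$
So $z\mapsto g(z+u)+g(z)$ is quadratic with polar form $\mathcal B_u$. The standard bound on quadratic Gauss sums gives
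$$\gamma_T^2=\mathbb E_u\mathbb E_z(-1)^{g(z+u)+g(z)}\le\mathbb E_u\,2^{-\operatorname{rank}(\mathcal B_u)/2}.$$

For $u=(a,e)$, the matrix of $\mathcal B_u$ is $\operatorname{diag}(a)+M\operatorname{diag}(e)M^{\mathsf T}$. Multiplying on the right by $M$ gives the matrix with entries $(a_i+e_j)M_{ij}$. Its rank is $r_{01}+r_{10}$, where $r_{\alpha\beta}$ is the rank of $M$ restricted to the rows with $a_i=\alpha$ and the columns with $e_j=\beta$.

The $2s$ bits of $u$ indexed by $I$ and $J$ are independent and uniform. Given $I_0=\{i\in I:a_i=0\}$, choose $J_0\subseteq J$ with $M_{I_0J_0}$ invertible. Then $r_{01}\ge\#\{j\in J_0:e_j=1\}$, and this count has law $\operatorname{Bin}(s,\frac14)$. So $\mathbb E2^{-r_{01}}\le(7/8)^s$, and likewise for $r_{10}$. The Cauchy–Schwarz inequality completes this step.

*Step 2: $M$ is within rank $5s$ of a partial permutation matrix.* Let $\mathcal V\subseteq T^*$ be the span of the $2s$ chosen forms. Choose sets $I',J'$ of size $t-2s$ such that $(a_i)_{i\in I'}$ and $(e_j)_{j\in J'}$ are each a basis of $T^*/\mathcal V$. Consider the Schur complement
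$$M'=M-M_{\cdot J}M_{IJ}^{-1}M_{I\cdot}\,.$$

If $i\in I'$, $j\in J'$ and $M'_{ij}\ne0$, then $M_{I\cup\{i\},J\cup\{j\}}$ is invertible. By maximality, $a_i$ and $e_j$ are dependent modulo $\mathcal V$. Both are nonzero modulo $\mathcal V$, so they are equal modulo $\mathcal V$. Each $i$ has at most one such $j$, and conversely. Thus $M'_{I'J'}$ is a partial permutation matrix. The remaining entries of $M'$ lie in $2s$ rows and $2s$ columns, and $M-M'$ has rank $s$. This proves the claim.

*Step 3: counting.* There are at most $4^t$ choices for the set of coordinates forming $a$. There are at most $2^tt!$ partial permutation matrices, and at most $2^{10st}$ matrices of rank at most $5s$. Therefore
$$\Gamma_t(h)\le8^t\,t!\sum_{s\ge0}\Big(2^{10t}(7/8)^{h/2}\Big)^s.$$
Since $(7/8)^{60}<2^{-11}$, the ratio of this series is at most $\frac12$ when $h\ge120t$. $\square$
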